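# BOUNDS IN TERMS OF SEMIALGEBRAIC COMPLEXITY FOR STATE CONSTRAINT MULTIPLIERS AND FOR THE TOTAL CURVATURE OF SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An a priori bound is proved for the measure multiplier attached to a pathwise state constraint. It concerns fixed endpoint problems with a $C^2$ Lagrangian, uniformly convex and of quadratic growth in the velocity, and a semialgebraic constraint which is stationary or moves with bounded normal speed. For minimizers of bounded energy, the mass of the multiplier and the total variation of the velocity are bounded by a constant which depends on the constraint only through the number and degrees of the polynomials describing it. No constraint qualification is imposed. In particular, the total curvature of a shortest path in a closed semialgebraic set is bounded in terms of the dimension and the complexity of the set alone. The results hold for definable families in any polynomially bounded o-minimal structure.

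The bound yields nondegenerate necessary conditions for differential inclusions with smooth, strongly convex velocity sets, endpoint constraints and an arbitrary stationary definable state constraint, provided that some interior velocity holds the constrained coordinates at rest.

## 1. INTRODUCTION

Pathwise state constraints have been studied since the first years of optimal control theory. A standard setting is the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{Minimize } g(x(0),x(1)) \text{ over arcs } x\in W^{1,1}([0,1];R^n) \text{ such that}\\
&\dot x(t)\in F(t,x(t)) \text{ a.e.},\quad (x(0),x(1))\in S,\quad h(t,x(t))\le 0 \text{ for all } t.
\end{aligned}
$$

Vinter and Zheng [16] showed, under weak hypotheses, that a minimizer $\bar x$ has multipliers consisting of an arc $p$, a number $\lambda\ge0$, a measure $\mu\ge 0$ and a selection $\gamma$ of a subdifferential $\partial_x^>h$. The function

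$$q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu \tag{1}$$

satisfies the transversality and Weierstrass conditions and the inclusion

$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.} \tag{2}$$

Constraints given as set inclusions are treated in [14], and the hypotheses on $F$ have since been weakened further [4], [9].

These conditions give no control of the size of $\mu$. As is pointed out in [16], they hold trivially along any arc which meets a point where $h=0$ and $0\in\partial^>_xh$. Such points occur where two obstacles touch, and everywhere on a constraint set with empty interior. Nondegenerate conditions [2] and regularity theorems [8] start from an inward pointing hypothesis which excludes them. Estimates of $\mu$ derived from that hypothesis deteriorate as it comes closer to failing.

The difficulty is already present for shortest paths, where the mass of $\mu$ corresponds to total curvature. On a smooth algebraic hypersurface the obvious bound involves the principal curvatures, which the degree does not control. Lebedeva and Petrunin [13] found a universal bound for convex surfaces in $R^3$. For subanalytic sets, Bernig and Lytchak [3] proved that shortest paths have one-sided directions. Finiteness of the number of switchings is studied in [1] for an analytic obstacle and in [17] for plane semialgebraic sets. Shortest paths are in general transcendental, and the inner distance need not be subanalytic [18], so the uniform finiteness theorems of real algebraic geometry do not apply to them directly.

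The goal of this paper is to show that algebraic complexity can take the place of a constraint qualification. Theorem 3 bounds $\mu$ for smooth, uniformly convex Lagrangians by a constant which is independent of the coefficients of the polynomials in the constraint. Theorem 4 is the resulting bound on total curvature. It appears to be new even for smooth hypersurfaces. Theorem 5 gives nondegenerate conditions for (P), with no restriction on the singularities of a stationary definable constraint, when the velocity sets are smooth and strongly convex and satisfy a controllability hypothesis.

The proofs have two steps. We first treat a smooth constraint, with a constant independent of its curvature. The time interval is divided into pieces on which the arc stays away from a given definable set, and the oscillations of the velocity on these pieces are summed by induction on the dimension of the set. We then relax a general constraint to $h\le\delta$ and let $\delta\downarrow0$.

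Three ideas are borrowed from tame geometry. Estimating a quantity along a definable curve on which it is nearly extremal comes from [10], and was applied to moving sets in [5]. Replacing part of a path by a short cut inside one cell comes from [11]. Inequality (11) below is a uniform version of Verdier's condition (see [15]).

We finish with some notation. The distance to a set $Z$ is $d_Z$, with $d_\emptyset=\infty$. The section at $t$ of $Z\subset R\times R^n$ is $Z_t$. The limiting normal cone and subdifferential are $N$ and $\partial$, as in [16]. We write $\|\mu\|$ for mass and $\operatorname{Var}$ for essential total variation, and

$$\operatorname{lip}_tf(t,u):=\limsup_{\tau\to t}|f(\tau,u)-f(t,u)|/|\tau-t|.$$

**Definition 1.** We fix an o-minimal structure on the real field [6], [7] which is *polynomially bounded*: each definable function of one variable grows at most polynomially at infinity. The semialgebraic sets and the globally subanalytic sets are examples. A *definable family* of sets or functions is the collection of sections of one definable set or function.

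The subsets of $R^n$ given by Boolean combinations of at most $d$ polynomial inequalities of degree at most $d$ form a definable family. So do the functions with such graphs.

**Definition 2.** Let $h$ be continuous on $R\times R^n$ and $C^1$ on $\{h>0\}$. Its *normalized gradient set* is

$$\partial_x^\#h(t,x):=\operatorname{co}\Big\{\lim_i\frac{\nabla_xh(t_i,x_i)}{|\nabla_xh(t_i,x_i)|}:\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0,\ \nabla_xh(t_i,x_i)\neq0\Big\}.$$

Apart from the normalization, this is the set $\partial^>_xh$ of [16].

## 2. THE PROBLEM WITH A FINITE LAGRANGIAN

Consider the problem

$$\text{(Q)}\qquad\text{Minimize } \mathcal J(x):=\int_0^1L(t,x,\dot x)\,dt\ \text{ over arcs with given endpoints such that } h(t,x(t))\le0\text{ for all }t.$$

The hypotheses involve a constant $\Lambda\ge1$.

- (H1) $L$ is $C^2$, $\Lambda^{-1}\mathrm{Id}\le L_{vv}\le\Lambda\,\mathrm{Id}$, and
$$|L|+|L_t|+|L_x|\le\Lambda(1+|v|^2),\qquad |L_v|+|L_{vt}|+|L_{vx}|\le\Lambda(1+|v|).$$
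- (H2) $h$ is continuous on $R\times R^n$. On $\{h>0\}$ it is $C^2$ and satisfies $|h_t|\le\Lambda|\nabla_xh|$.

**Theorem 3.** *For each definable family $\mathcal H$ and each $\Lambda$ there is a constant $C$ with the following property. Suppose that $L$ and $h\in\mathcal H$ satisfy (H1) and (H2), and that $\bar x$ is a minimizer for (Q) with $\|\dot{\bar x}\|_{L^2}\le\Lambda$. Then there exist an arc $p$, a measure $\mu\ge0$ and a Borel function $\gamma$ such that, with $q$ given by (1),*

- (i) $\|\mu\|+\|\dot{\bar x}\|_{L^\infty}+\operatorname{Var}\dot{\bar x}\le C$,
- (ii) $\dot p=L_x(t,\bar x,\dot{\bar x})$ *and* $q=L_v(t,\bar x,\dot{\bar x})$ *a.e.,*
- (iii) $\gamma(t)\in\partial^\#_xh(t,\bar x(t))$ *$\mu$-a.e. and* $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.

*If in addition $|\nabla_xh|\ge1$ on $\{0<h\le\delta_0\}$, then*

- (iv) $\mathcal J(\bar x)\le \mathcal J(x)+C\max_th^+(t,x(t))$ *for every arc $x$ with the given endpoints along which $h\le\delta_0$.*

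The total curvature of a curve is the supremum, over inscribed polygons, of the sum of the exterior angles.

**Theorem 4.** *For each definable family of closed sets $X\subset R^n$ there is a constant which bounds the total curvature of every shortest path in every $X$. In particular, if a closed set is given by a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$, its shortest paths have total curvature at most $C(n,d)$.*

**Comments.** (1) Every closed definable set is the zero set of a definable $C^2$ function [7, C.11], and the inequality in (H2) is void when $h$ does not depend on $t$. So all stationary closed definable constraints are covered. For moving constraints the inequality cannot be omitted. If $h=(x^3-t^2)^2$, the only feasible arc has finite energy and unbounded velocity.

(2) The gradients must be normalized. Take $L=|v|^2/2$, $h=(x_2^2-x_1^3)^2$ and the endpoints $(1,\pm1)$. At the cusp of $X=\{h\le0\}$, the optimal velocity jumps by a positive multiple of $(1,0)$. This vector belongs to $\partial^\#_xh$. On the other hand $\partial_x^>h=\{0\}$ and $\operatorname{co}N_X(0)=\{\xi:\xi_1\le0\}$, so neither of these sets can replace $\partial^\#_xh$ in (iii).

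(3) For stationary $h$, a Thom stratification of $h^+$ [15] divides $\{h\le 0\}$ into finitely many manifolds to which $\partial^\#_xh$ is orthogonal. Thus (iii) implies that the constraint exerts no force along the strata.

(4) Minimality and definability are both needed in Theorem 4. Helices on thin cylinders are geodesics of length one with arbitrarily large total curvature. A logarithmic spiral together with its centre is the zero set of a smooth function, and contains shortest paths of infinite total curvature.

(5) The proofs, given in Section 6, do not provide a numerical value for $C(n,d)$.

## 3. DIFFERENTIAL INCLUSIONS WITH ENDPOINT CONSTRAINTS

We return to (P), with $h$ independent of $t$, and write $X=\{h\le0\}$.

**Theorem 5.** *Let $\bar x$ be a local minimizer for (P) with respect to the uniform norm. Assume the following.*

- (G1) *$g$ is locally Lipschitz, and $S$ is a closed subset of $X\times X$.*
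- (G2) *For $(t,x)$ in an open subset of $R\times R^n$ containing the graph of $\bar x$, we have $F(t,x)=\{v:f(t,x,v)\le0\}$, where $f$ is $C^2$ and $f_{vv}$ is uniformly positive definite.*
- (G3) *$h$ is definable, continuous, and $C^2$ on $\{h>0\}$. It is invariant under translations by a subspace $U\subset R^n$, possibly $\{0\}$, which meets the interior of $F(t,\bar x(t))$ for each $t$.*

*Then there exist an arc $p$, a number $\lambda\ge0$, a finite measure $\mu\ge0$ and a Borel function $\gamma$ such that, with $q$ given by (1),*

- (i) $\lambda+\operatorname{ess\,inf}|q|>0$,
- (ii) $(\dot p(t),q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))$ *a.e.,*
- (iii) $(p(0),-p(1)-\int_{[0,1]}\gamma\,d\mu)\in\lambda\partial g(\bar x(0),\bar x(1))+N_S(\bar x(0),\bar x(1))$,
- (iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ *for all $v\in F(t,\bar x(t))$, a.e.,*
- (v) $\gamma(t)\in\partial_x^\#h(\bar x(t))$ *$\mu$-a.e. and* $\operatorname{supp}\mu\subset\{t:h(\bar x(t))=0\}$.

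**Comments.** (1) Condition (i) excludes the trivial multipliers mentioned in the introduction, for which $\lambda=0$ and $q=0$ a.e.

(2) The inclusion $S\subset X\times X$, a device used in [2], can be arranged by intersecting $S$ with $X\times X$. The normal cone in (iii) is then that of the intersection.

(3) The hypotheses on $F$ are much stronger than those of [16]. Nothing is asserted for nonsmooth velocity sets or for state constraints of higher order.

Theorem 5 is proved in Section 7.

## 4. DEFINABLE FAMILIES

From now on $C$ and $c$ denote positive constants which depend only on the definable families involved and on the stated bounds. "Boundedly many" has the same meaning.

We use definable choice and the monotonicity theorem with parameters [6]. An object built from members of definable families and a fixed number of real parameters, by first order formulas and definable choice, again ranges over a definable family. A function of one variable from a definable family is $C^1$, with monotone components, between boundedly many points. Hence

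$$\int|\dot f|\,dt\le C\sup|f|. \tag{3}$$

Minimizers themselves are never assumed to be definable. They enter definable constructions only through finitely many real parameters, such as the coefficients of a chord.

**Lemma 6.** *Let $Z\subset R^n$ range over a definable family.*

- (a) *If $Z$ is closed and nonempty, it is the union of the images of boundedly many $C$-Lipschitz maps $R_i:R^n\to Z$ with $R_i\circ R_i=R_i$.*
- (b) *If $\dim Z\le j$, then $Z$ is covered by boundedly many graphs of $C$-Lipschitz maps $R^j\to R^{n-j}$, in orthonormal coordinates taken from a fixed finite list.*

*All these maps can be chosen to depend definably on $Z$.*

*Proof.* We use the L-regular decomposition with parameters [12, Section 1]. It expresses $Z$ as a union of boundedly many sets, depending definably on $Z$. Each is, in one of finitely many orthonormal coordinate systems, a cylindrical cell whose bounding functions have derivatives bounded by $C$. Such cells are uniformly quasi-convex, so the bounding functions are $C$-Lipschitz and extend to the closures of their domains.

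For a given cell, modify the coordinates of $x\in R^n$ in turn. Replace $x_k$ by the nearest point of the closed interval, possibly a single point, which the bounding functions cut out above the coordinates already modified. The result is a $C$-Lipschitz retraction onto the closure of the cell, which proves (a). The retraction depends only on those coordinates in which the cell is a band. In case (b) there are at most $j$ of them, and (b) follows. $\square$

**Lemma 7.** *Let $W$ be an open interval and $Q=[-1,1]^j$, where $j\ge0$. Let $f$ range over a definable family.*

- (a) *Suppose that $f(t,u)$ is bounded by $C$ on $W\times Q$ and is $C$-Lipschitz in $u$. Then $\psi(t):=\sup_u\operatorname{lip}_tf(t,u)$ satisfies $\int_W\psi\le C$ and $\psi\le C/d_T$.*
- (b) *Suppose that $f(t,u,\zeta)$, defined on $W\times Q\times R^k$, is $C$-Lipschitz in $\zeta$ and that*
$$|f(t,u,\zeta)-f(t,\tilde u,\zeta)|\le C(|\zeta|+|f(t,u,\zeta)|)\,|u-\tilde u|.$$
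*Then $\operatorname{lip}_tf\le C(|\zeta|+|f|)/d_T(t)$ for $t\notin T$.*

*In each case $T$ is a set of boundedly many points depending definably on $f$.*

*Proof.* Suppose that a definable $\psi:W\to[0,\infty]$ satisfies $\inf_{W'}\psi\le C/|W'|$ for all bounded subintervals $W'$. Then $\psi\le C/d_T$, where $T$ consists of the ends of its intervals of monotonicity. To see this, take $W'$ adjacent to $t$, on the side where $\psi$ is larger.

(a) Given $\kappa>0$, choose a definable $u(t)$ with $\operatorname{lip}_tf(t,u(t))\ge\frac12\min(\psi(t),\kappa)$. Apart from finitely many $t$,
$$\tfrac12\min(\psi,\kappa)\le\Big|\frac d{dt}f(t,u(t))\Big|+C|\dot u|.$$
Integrate, use (3) and let $\kappa\to\infty$. The pointwise bound then follows from the first paragraph.

(b) Let $\psi(t)$ be the infimum of the $\kappa>0$ such that $\operatorname{lip}_tf\le\kappa(|\zeta|+|f|)$ for all $(u,\zeta)$. Suppose that $\psi>\kappa$ on $W'$. We must bound $\kappa|W'|$. Choose definable $u(t)$ and $\zeta(t)$ violating the inequality, and put $\phi(t)=(\zeta(t),f(t,u(t),\zeta(t)))$. Apart from finitely many $t$,
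$$\kappa|\phi|<C|\dot\phi|+C|\phi||\dot u|.$$
By (3), $|\dot u|\le C/|W'|$ on a subinterval of length $c|W'|$. So if $\kappa|W'|$ is large, there is a closed subinterval of length $c|W'|$ on which one component $\phi_i$ is $C^1$, does not vanish and satisfies $|\dot\phi_i|>c\kappa|\phi_i|$. The ratio of the larger to the smaller end value of $|\phi_i|$ is at least $\exp(c\kappa|W'|)$.

If $\kappa|W'|$ were unbounded over the family, we could choose such a configuration with $\kappa|W'|>N$, definably in $N$. The ratio would then be a definable function of $N$ exceeding $e^{cN}$. This contradicts polynomial boundedness. $\square$

## 5. THE ESTIMATE FOR A SMOOTH CONSTRAINT

In this section $h$ ranges over a definable family of continuous functions which are $C^2$ near $Y:=\{h=0\}$ and satisfy $\nabla_xh\ne0$ on $Y$. On $Y$ put
$$\gamma=\nabla_xh/|\nabla_xh|,\qquad s=-h_t/|\nabla_xh|.$$
We consider an arc $x$ on a compact interval, with $h\le0$ along it and with Lipschitz velocity $v=\dot x$. At interior times of contact with $Y$ we have $\gamma\cdot v=s$. We assume the following, where $k$ is a positive continuous function.

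- (A1) $\ell(t,w)$ is a function such that $\ell_w$ is $C^1$, $\Lambda^{-1}\mathrm{Id}\le\ell_{ww}\le\Lambda\,\mathrm{Id}$ and $|\ell_{wt}|\le k(t)$.
- (A2) $q:=\ell_w(t,v)$ satisfies $|\dot q-m\gamma|\le k$ a.e., where $m\ge0$ vanishes when $(t,x(t))\notin Y$.
- (A3) Let $W$ be a compact subinterval and $\bar v$ the mean of $v$ on $W$. If $\tilde x$ is a Lipschitz arc along which $h\le0$, and which agrees with $x$ at the ends of $W$, then
$$\frac1{|W|}\int_W|v-\bar v|\le\Lambda\Big(\|\dot{\tilde x}-\bar v\|_{L^\infty(W)}+\int_Wk\Big).$$

For a subinterval $I$ define
$$\omega(I)=\operatorname{diam}v(I)+\int_Ik,\qquad \nu(I)=\int_I(k+m).$$
We regard $\nu$ as a measure. It is finite, since $m\le C(k+|\dot v|)$. Likewise $|\dot v|\le C(k+m)$.

**Proposition 8.** *Under (A1)–(A3), $\nu(I)\le C\omega(I)$, where $C$ depends only on $\Lambda$ and the family containing $h$.*

The proof uses the Weierstrass excess function. For a locally Lipschitz reference velocity $w(t)$, let
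$$D=\ell(t,w)-\ell(t,v)-q\cdot(w-v).$$
Then $D$ is comparable to $|v-w|^2$. When we differentiate, the terms in $\dot v$ cancel, and (A1) and (A2) give

$$\dot D=(\ell_w(t,w)-q)\cdot\dot w-m(\gamma\cdot w-s)+O(k|v-w|). \tag{4}$$

We also need to measure the cost of a subdivision. For a class $\mathcal C$ of open intervals, let
$$\Omega(\mathcal C,I)=\inf\Big\{\sum_J\omega(J)+\nu\Big(I\setminus\bigcup J\Big)\Big\},$$
the infimum being over countable disjoint families of subintervals $J$ of $I$ belonging to $\mathcal C$. We call $\mathcal C$ *cheap* on $I$ if for each $\eta>0$

$$\Omega(\mathcal C,I)\le C_\eta\,\omega(I)+\eta\,\nu(I). \tag{5}$$

Here $C_\eta$ must be independent of $I$, of the arc, and of the particular members of the definable families. Three rules will be used.

- (R1) If $I$ is cut at boundedly many points, it suffices to bound $\Omega(\mathcal C,I')$ by $C_\eta\omega(I)+\eta\nu(I')$ on each piece $I'$.
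- (R2) If $\mathcal C_1$ and $\mathcal C_2$ are closed under passage to subintervals, then $\Omega(\mathcal C_1\cap\mathcal C_2,I)\le\Omega(\mathcal C_1,I)+\Omega(\mathcal C_2,I)$. Indeed, each nonempty intersection $J_1\cap J_2$ can be charged to one of $J_1,J_2$ having the same left end, and no interval is charged twice.
- (R3) Suppose that $\mathcal C_1$ is cheap on $I$, and that $\Omega(\mathcal C_2,J)\le C\omega(J)+\eta\nu(J)$ for its members $J\subset I$, where $C\ge1$. Then
$$\Omega(\mathcal C_2,I)\le C\,\Omega(\mathcal C_1,I)+\eta\nu(I)\le C'\omega(I)+2\eta\nu(I).$$

**Lemma 9.** *Fix $K\ge1$, and let $T$ be a set of boundedly many times. The intervals $J$ on which $d_T\ge K|J|$ form a cheap class on every $I$.*

*Proof.* By (R2) we may assume that $T$ is one point, and by (R1) that it is not interior to $I$. Moving it to the nearest end of $I$ only shrinks the class. The hypotheses are invariant under time reversal, so we may take $I=(0,l)$ and $T=\{0\}$.

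Write $\omega=\omega(I)$ and, with $\sup\emptyset=0$, define
$$\beta(t)=\sup\{\min(\omega,|s-\gamma\cdot e|):\ |e-v(0)|\le\omega,\ (t,x(0)+te)\in Y\}.$$
Here $s$ and $\gamma$ are evaluated at $(t,x(0)+te)$. Where $\beta>0$, choose a definable $e(t)$ attaining at least half the supremum. The corresponding curve lies in $Y$, so $s=\gamma\cdot(e+t\dot e)$ apart from finitely many $t$. Hence $\beta\le2t|\dot e|$, and (3) gives $\int\beta\,dt/t\le C\omega$.

Let $I_i=(2^{-i-1}l,2^{-i}l)$ and $\beta_i=\sup_{I_i}\beta$. Since $\beta\le\omega$, and $\beta$ is monotone between boundedly many points, it follows that $\sum\beta_i\le C\omega$.

Apply (4) with $w(t)=(x(t)-x(0))/t$, so that $\dot w=(v-w)/t$. At contact times $|\gamma\cdot w-s|\le\beta$. With $\alpha=\Lambda^{-2}$ we obtain
$$\dot D\le-2\alpha D/t+m\beta+Ck\sqrt D .$$
Multiply by $t^{2\alpha}$, integrate, and solve the resulting quadratic inequality for the running maximum of $t^\alpha\sqrt D$. This gives
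$$t^\alpha\sqrt{D(t)}\le\Big(\int_0^t\tau^{2\alpha}m\beta\,d\tau\Big)^{1/2}+C\int_0^t\tau^\alpha k\,d\tau .$$
On $I_i$, both $|v-w|$ and the oscillation of $w$ are at most $C\sup_{I_i}\sqrt D$. Therefore
$$\omega(I_i)\le C\sum_{j\ge i}2^{-\alpha(j-i)}\Big(\sqrt{\beta_j\,\nu(I_j)}+\int_{I_j}k\Big).$$
By the Cauchy–Schwarz inequality, $\sum_i\omega(I_i)\le C\sqrt{\omega\,\nu(I)}+C\omega$. Divide each $I_i$ into $\lceil K\rceil$ equal parts. These belong to the class, and (5) follows from Young's inequality. $\square$

Call an interval $J$ *$K$-clear* of a set $Z\subset R\times R^n$ if
$$d_{Z_t}(x(t))\ge K|J|\,\omega(J)\quad\text{for all } t\in J.$$
This property passes to subintervals.

**Lemma 10.** *Fix $K\ge1$, and let $Z$ range over a definable family with $\dim Z_t\le j<n$ for all $t$. The intervals which are $K$-clear of $Z$ form a cheap class on every $I$.*

*Proof.* We use induction on $j$, starting with $j=-1$, when $Z$ is empty.

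By Lemma 6(b) and (R2), we may assume that $x=(x',x'')\in R^j\times R^{n-j}$ and that $Z_t$ is the graph of a $C$-Lipschitz map $\xi(t,\cdot)$ on $R^j$. Put
$$z(t)=x''(t)-\xi(t,x'(t)).$$
Then $d_{Z_t}(x(t))\ge c|z(t)|$. After enlarging $K$, it suffices to treat the class $\mathcal G$ of intervals $J$ on which $|z|\ge K|J|\omega(J)$. Lemma 9 has the following consequence.

- (∗) If $|z|\ge c\,\omega(H)\,d_T$ on an interval $H$, and $T$ has boundedly many points, then $\mathcal G$ is cheap on $H$.

Fix $\eta>0$. A small number $\epsilon>0$ will be chosen at the end. Until then constants may depend on $K$, but not on $\epsilon$.

*Step 1. An exceptional set of lower dimension.* Let $R_i(t,y,\cdot)$ be the retractions which Lemma 6(a) provides for the fibre
$$\{\zeta\in R^{n-j}:h(t,y,\xi(t,y)+\zeta)\le0\}.$$
Put $R_i=0$ when the fibre is empty. Let $A(t,y)=D_y\xi(t,y)$, or $0$ where the derivative does not exist.

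On each line in $R^j$ parallel to an axis, apply Lemma 7(a) to $A$ and Lemma 7(b) to the $R_i$. The coordinate on the line serves as the variable $t$ of that lemma, and $Q$ is a point. Let $B_t$ be the union of all the resulting finite sets, the points near which $\xi(t,\cdot)$ is not $C^1$, and the boundary of the set of $y$ with nonempty fibre. Then $\dim B_t<j$, and off the closure of $B_t$

$$\operatorname{lip}_yA\le \frac{C}{d_{B_t}(y)},\qquad\operatorname{lip}_yR_i\le \frac{C(|\zeta|+|R_i|)}{d_{B_t}(y)}. \tag{6}$$

By the induction hypothesis and (R3), we may assume that $I$ is $\epsilon^{-1}$-clear of the graph of $\xi$ over the sets $B_t$.

*Step 2. Removal of exceptional times.* For an interval $W$, let $a_W$ be the affine arc which agrees with $x$ at the ends of $W$. Put $r=|I|\omega(I)$, so that $|x-a_I|\le r/2$ on $I$.

Cut $I$ at boundedly many points, according to whether $|a_I''-\xi(t,a'_I)|$ exceeds a suitably large constant times $r$. The pieces on which it does belong to $\mathcal G$. On any other piece $|z|\le Cr$. For small $\epsilon$ it follows that $d_{B_t}\ge cr/\epsilon$ throughout the *wide tube*
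$$\{(t,a_I'(t)+3ru):u\in Q\},\qquad Q=[-1,1]^j.$$
Each section of this tube is connected, contains $x'(t)$ and misses $B_t$. So all fibres over it are nonempty.

By (6) and Gronwall's inequality, Lemma 7 applies in the variables $(t,u)$ to $(\xi-a_I'')/r$, to $A$ and to the $R_i$. Let $T$ be the union of the resulting sets of times. By Lemma 9 and (R3), we may pass to an interval $J$ on which $d_T\ge|J|/\epsilon$.

Over $J$, the maps $\xi$, $A$ and $R_i$ are locally Lipschitz in all their variables. Let $y(t)$ be a Lipschitz arc in the wide tube with $|\dot y-\dot a_I'|\le C\omega(I)$, and let $\zeta(t)$ be Lipschitz. Then

$$\Big|\frac d{dt}A(t,y)\Big|\le\frac{C\epsilon}{|J|},\qquad\Big|\frac d{dt}R_i(t,y,\zeta)\Big|\le C|\dot\zeta|+\frac{C\epsilon}{|J|}(|\zeta|+|R_i|). \tag{7}$$

*Step 3. The velocity of $Z$.* Write $\omega=\omega(J)$. The *narrow tube*
$$\{(t,a_J'(t)+|J|\omega u):t\in J,\ u\in Q\}$$
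lies inside the wide one. It contains in its interior the graph of $x'$ and all chords of that graph.

Let $G(t,y)$ be the one-sided derivative of $\xi$ at $(t,y)$ in the direction $(1,\dot a_J')$, minus $\dot a_J''$. It exists because $\xi$ is definable and locally Lipschitz. The first part of (7), applied to difference quotients, shows that $G$ is $(C/|J|)$-Lipschitz in $y$. Abbreviate $G(t,x'(t))$ and $A(t,x'(t))$ to $G(t)$ and $A(t)$. Then

$$\dot z=v''-\dot a_J''-G(t)-A(t)(v'-\dot a_J')\quad\text{a.e.} \tag{8}$$

In particular $\dot z=-G(t,a_J'(t))+O(\omega)$.

Cut $J$ into boundedly many pieces of two kinds. On a piece of the first kind, some component of $G(t,a_J'(t))$ has constant sign and exceeds a large constant times $\omega$ in modulus. The same component of $z$ is then monotone, with slope at least $\omega$ in modulus. So $|z|\ge\omega|t-t_*|$ for some $t_*$, and (∗) applies.

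On a piece of the second kind, $|G|\le C\omega$ in the narrow tube. Apply Lemma 7(a) to $G/\omega$ and cut at the resulting times. On each new piece $J'$, the map $G$ is locally Lipschitz and $\xi$ is $C^1$ in the narrow tube. Also $|\dot z|\le C\omega$. Hence either $J'\in\mathcal G$, or

$$|z|\le C\omega|J|,\qquad|\dot z|\le C\omega,\qquad|\dot A|\le C/|J|,\qquad\int_{J'}|\dot G|\le C\omega. \tag{9}$$

It remains to treat an interval $J'$ on which (9) holds.

*Step 4. The energy of the motion relative to $Z$.* The velocities tangent to $Z$ above $(t,x'(t))$ form the affine space
$$\{\dot a_J+(e,G(t)+A(t)e):e\in R^j\}.$$
Let $w(t)$ minimize $\ell(t,w)-q(t)\cdot w$ on this space. With $\Pi=(\mathrm{Id},A^{\mathsf T})$, this means that
$$\Pi(\ell_w(t,w)-q)=0.$$
By the implicit function theorem, $w$ is locally Lipschitz.

By (8), $v-(0,\dot z)$ lies in the affine space. Hence
$$c|v-w|^2\le(q-\ell_w(t,w))\cdot(0,\dot z)\le C|v-w||\dot z|.$$
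Also $\dot z=(v-w)''-A(v-w)'$. Therefore

$$\sqrt D,\quad|v-w|\quad\text{and}\quad|\dot z|\quad\text{are comparable.} \tag{10}$$

Let $t$ be a contact time, and choose $i$ with $R_i(t,x'(t),z(t))=z(t)$. The function
$$(\tau,y)\mapsto h\big(\tau,y,\xi(\tau,y)+R_i(\tau,y,z(t))\big)$$
is nonpositive and vanishes at $(t,x'(t))$. Consider its difference quotients in the directions $\pm(0,e)$ and $\pm(1,w'(t))$. The contribution of $R_i$ is estimated by (6) in the first case and by (7) in the second. Since $|z|\le Cr$, we obtain

$$|\Pi\gamma|\le C\epsilon,\qquad|\gamma\cdot w-s|\le C\epsilon|z|/|J|. \tag{11}$$

Write $w=\dot a_J+(e,G+Ae)$, where $|e|\le C\omega$ by (9) and (10). Differentiation gives
$$\dot\Pi(\ell_w-q)+\Pi(\ell_{wt}+\ell_{ww}\dot w-\dot q)=0,\qquad\dot w=\Pi^{\mathsf T}\dot e+(0,\dot G+\dot Ae).$$
Here $\Pi\ell_{ww}\Pi^{\mathsf T}\ge\Lambda^{-1}\mathrm{Id}$, and $|\Pi\dot q|\le C(k+\epsilon m)$ by (11). Consequently $|\dot w|\le Cb$, where

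$$b:=k+|\dot G|+\frac{\omega}{|J|}+\epsilon m,\qquad\int_{J'}b\le C\omega+\epsilon\,\nu(J'). \tag{12}$$

Now put
$$E=\big(D+|z|^2/|J|^2\big)^{1/2}.$$
By (9) and (10), $E\le C\omega$. By (4), (9) and (11), $|\dot E|\le Cb$ where $E>0$. On $\{E=0\}$ we have $v=w$, hence $\dot v=\dot w$ a.e., and so $k+m\le Cb$ a.e. on that set.

Let $\kappa>0$ be a small constant, to be fixed in Step 5. Since $|\frac d{dt}\log E|\le Cb/E$, the integral of $b/E$ diverges at each end of a component of $\{E>0\}$ that lies inside $J'$. So we can cut $\{E>0\}$ into countably many intervals $H$ with $\int_Hb/E=\kappa$, apart from at most one for which the integral is smaller.

Let $E_H=\inf_HE$. For small $\kappa$,

$$E\le2E_H\text{ on }H,\qquad\int_Hb\le2\kappa E_H,\qquad\omega(H)\le CE_H,\qquad|H|\le C\kappa|J|. \tag{13}$$

The last inequality uses $b\ge\omega/|J|$ and $E\le C\omega$. With at most one exception we also have $\kappa E_H\le\int_Hb$. Thus

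$$\sum_HE_H+\nu(\{E=0\})\le C\kappa^{-1}\big(\omega+\epsilon\,\nu(J')\big). \tag{14}$$

*Step 5. Use of minimality.* We show that $\mathcal G$ is cheap on each $H$. If $|z|\ge E_H|J|/2$ at some point of $H$, then (10) and (13) give
$$|z|\ge E_H|J|/4\ge K|H|\omega(H)\quad\text{on } H,$$
provided $\kappa$ is small. So $H\in\mathcal G$. Otherwise $|z|<E_H|J|/2$ throughout $H$. Then $D\ge\frac34E_H^2$, and so $|\dot z|\ge cE_H$ on $H$.

In this case, let $T_i$ be the set of $t\in H$ at which $R_i(t,x'(t),z(t))=z(t)$. These boundedly many sets cover $H$. We claim that

$$|z(t_2)-z(t_1)|\ge cE_H(t_2-t_1)\quad\text{whenever }t_1<t_2\text{ lie in the same }T_i. \tag{15}$$

Let $y$ and $\zeta$ be the affine arcs which agree with $x'$ and $z$ at the ends of $W=[t_1,t_2]$. Define
$$\tilde z=R_i(t,y,\zeta),\qquad\tilde x=(y,\xi(t,y)+\tilde z),\qquad\Delta=|\dot\zeta|+(\epsilon+\kappa)E_H.$$
The arc $\tilde x$ is admissible in (A3). By (7) and Gronwall's inequality, $|\tilde z|\le CE_H|J|$, and then $|\dot{\tilde z}|\le C\Delta$. Next,
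$$\frac d{dt}\xi(t,y)=\dot a_J''+G(t,y)+A(t,y)(\dot y-\dot a'_J),\qquad|\dot y-\dot a_J'|\le\omega.$$
We have $|y-x'|\le C\kappa E_H|J|$, and both $G$ and $\omega A$ are $(C/|J|)$-Lipschitz in $y$. So replacing $G(t,y)$ and $A(t,y)$ by $G(t)$ and $A(t)$ changes the right side by at most $C\kappa E_H$. Furthermore $G(t)$ and $\omega A(t)$ oscillate on $H$ by at most $C\int_Hb\le C\kappa E_H$.

Thus $\dot{\tilde x}$ oscillates by at most $C\Delta$, and its mean is $\bar v$. Since $\int_Hk\le2\kappa E_H$, (A3) shows that the mean of $|v-\bar v|$ on $W$ is at most $C\Delta$. By (8), $\dot z$ then differs in mean by at most $C\Delta$ from a constant vector. The mean of $\dot z$ is $\dot\zeta$, so
$$cE_H\le\frac1{|W|}\int_W|\dot z|\le C\Delta.$$
This proves (15) when $\kappa$ and $\epsilon$ are smaller than a fixed constant. We now fix $\kappa$.

For each nonempty $T_i$, let $\tau_i$ be a cluster point of a minimizing sequence for $|z|$ on $T_i$. By (15), $2|z(t)|\ge cE_H|t-\tau_i|$ on $T_i$. So (∗) applies to $H$.

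Summing over the intervals $H$ and using (14), we obtain
$$\Omega(\mathcal G,J')\le C_\eta\big(\omega+\epsilon\,\nu(J')\big)+\eta\,\nu(J'),$$
with $C_\eta$ independent of $\epsilon$. Choose $\epsilon\le\eta/C_\eta$. Returning through Steps 3, 2 and 1 by means of (R1) and (R3), we arrive at (5) with $8\eta$ in place of $\eta$. $\square$

*Proof of Proposition 8.* The sections of $Y$ have dimension less than $n$. If $J$ is $1$-clear of $Y$, then $m=0$ on $J$, and so $\nu(J)\le\omega(J)$. Lemma 10, with $\eta=\frac12$, therefore gives
$$\nu(I)\le C\omega(I)+\tfrac12\nu(I).$$
Since $\nu(I)$ is finite, the proposition follows. $\square$

## 6. PROOF OF THEOREMS 3 AND 4

In Section 7 the Lagrangian will depend on the accumulated cost $\theta$, so we allow this from the start. Let $L(t,\theta,x,v)$ satisfy (H1), with $(\theta,x)$ in place of $x$. Given an arc $\bar x$ and $\Lambda_1\ge0$, put
$$V(t,x)=\Lambda_1\frac{|x-\bar x(t)|^2}{1+|x-\bar x(t)|^2}.$$
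For $x\in W^{1,2}$ let $\Theta(x)=\theta(1)$, where

$$\dot\theta=L(t,\theta,x,\dot x)+V(t,x),\qquad\theta(0)=0. \tag{16}$$

We also use the regularized maximum $\max^*(a,b)=\frac12(a+b+\chi(a-b))$, where $\chi$ is smooth and convex and $\chi(\tau)=|\tau|$ for $|\tau|\ge1$.

Let $h\in\mathcal H$ satisfy (H2). Being definable, it has finitely many positive critical values. By (H2), $\nabla_xh\ne0$ on $\{h=\delta\}$ for every other $\delta>0$. We consider only such $\delta$.

**Lemma 11.** *Suppose that $h\le0$ at the endpoints of $x$, and that $x$ minimizes $\Theta$ among the arcs with these endpoints along which $h\le\delta$. Let $\sigma(t)=\exp\int_t^1L_\theta$. Then $v=\dot x$ is Lipschitz and*

$$\frac d{dt}(\sigma L_v)=\sigma(L_x+V_x)+m\gamma,\qquad\gamma=\frac{\nabla_xh}{|\nabla_xh|}, \tag{17}$$

*where $m\ge0$ vanishes when $h<\delta$. Moreover $\|v\|_{L^\infty}+\int|\dot v|+\int m\le C$, where $C$ depends only on $\mathcal H$, $\Lambda$, $\Lambda_1$ and a bound for $\|v\|_{L^2}$.*

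*Proof.* The contact times form a compact subset of $(0,1)$. Let $y$ be a Lipschitz arc which vanishes at $0$ and $1$ and satisfies $\gamma\cdot y<0$ at all contact times. Such arcs exist, and for each of them the first variation
$$\int_0^1\sigma\big((L_x+V_x)\cdot y+L_v\cdot\dot y\big)\,dt$$
is nonnegative. Separation of convex sets gives (17) with a finite measure $\mu\ge0$ in place of $m\,dt$. In particular $v$ has bounded variation.

Let $t_1\le t_2$ be close to a given contact time. Then
$$v(t_2+)-v(t_1-)=P\int_{[t_1,t_2]}\gamma\,d\mu+O(t_2-t_1),$$
where $P$ is bounded and uniformly positive definite. Since $\gamma$ is continuous, $\phi(t)=h(t,x(t))$ satisfies
$$\dot\phi(t_2+)-\dot\phi(t_1-)\ge c'\mu([t_1,t_2])-C'(t_2-t_1),$$
with constants depending on the particular problem. If $t_1$ and $t_2$ are contact times, the left side is nonpositive. So $\mu$ has a bounded density $m$, and $v$ is Lipschitz.

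We now verify (A1)–(A3) for the constraint function $h-\delta$. Let $M=1+\max|v|$ and $k=CM(1+|v|^2)$. For a large constant $C_0$ put
$$\ell(t,w)=M^2\max\nolimits^*\big(M^{-2}L(t,\theta(t),x(t),w),\ C_0(M^{-2}|w|^2-16)\big).$$
This function agrees with $L$ for $|w|\le3M$ and is independent of $t$ for $|w|\ge5M$. So (A1) follows from (H1), with a constant independent of $M$. Since $\sigma$ lies between two positive constants, (17) gives (A2), with $m/\sigma$ in place of $m$.

For (A3), let $\rho$ be the root mean square of $v-\bar v$ on $W$, and let $\tilde\rho=\|\dot{\tilde x}-\bar v\|_{L^\infty}$. We may assume that $\tilde\rho\le\rho$. Then $|\dot{\tilde x}|\le3M$ and $\int_W|\dot{\tilde x}|^2\le\int_W|v|^2$. Substitute $\tilde x$ for $x$ on $W$, and let $\tilde\theta$ be the corresponding solution of (16). Gronwall's inequality gives
$$|\tilde x-x|+|\tilde\theta-\theta|\le CM|W|\rho\quad\text{on } W.$$
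By minimality, $\tilde\theta\ge\theta$ at the right end of $W$. Hence
$$\int_W\big(\ell(t,v)-\ell(t,\dot{\tilde x})\big)\le C|W|\rho\int_Wk.$$
Expand $\ell$ about $\bar v$. Both velocities have mean $\bar v$, and $\ell_w(t,\bar v)$ oscillates by at most $\int_Wk$. We obtain $\rho^2\le C\tilde\rho^2+C\rho\int_Wk$, which implies (A3).

Proposition 8 now gives $\int m+\int|\dot v|\le CM$. It remains to bound $M$. For a suitable constant $C$, the function $\mathcal E=L_v\cdot v-L+C$ is comparable to $1+|v|^2$. At contact times $|\gamma\cdot v|\le\Lambda$ by (H2), so (17) yields
$$|\dot{\mathcal E}|\le C(1+|v|^2)\,\mathcal E+Cm.$$
Apply Gronwall's inequality from a time at which $|v|\le\|v\|_{L^2}$. It gives $M^2\le C(1+\int m)\le CM$, and so $M\le C$. $\square$

*Passage to the limit.* Suppose that $\delta\downarrow0$ and that arcs $x_\delta$ as in Lemma 11, bounded in $W^{1,2}$, converge uniformly to $\bar x$. By Helly's theorem, along a subsequence $\dot x_\delta\to\dot{\bar x}$ boundedly a.e. We may also arrange weak* convergence
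$$m_\delta\,dt\to\mu,\qquad m_\delta\gamma_\delta\,dt\to\gamma\,d\mu.$$
The bounds of Lemma 11 pass to the limit, and $\mu$ is supported where $h(t,\bar x(t))=0$.

At contact times of $x_\delta$ we have $h=\delta>0$. So for small $\delta$, the values of $\gamma_\delta$ at contact times near $t$ lie in any prescribed convex neighbourhood of $\partial^\#_xh(t,\bar x(t))$. Differentiation of measures gives $\gamma(t)\in\partial^\#_xh(t,\bar x(t))$ for $\mu$-a.e. $t$.

Finally, put $q_\delta=\sigma_\delta L_v$ and $p_\delta(t)=q_\delta(t)-\int_0^tm_\delta\gamma_\delta$. By (17) the $p_\delta$ are uniformly Lipschitz, so we may assume that they converge uniformly to an arc $p$. With $q$ as in (1),

$$q_\delta\to q\ \text{ a.e.},\qquad q_\delta(0)\to p(0),\qquad q_\delta(1)\to p(1)+\int_{[0,1]}\gamma\,d\mu. \tag{18}$$

*Proof of Theorem 3.* Here $L$ is independent of $\theta$, so $\sigma=1$. Take $\Lambda_1=1$. Then $\bar x$ is the unique minimizer of $\Theta$ over the feasible arcs of (Q).

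By Tonelli's theorem there are minimizers $x_\delta$ of $\Theta$ under the constraint $h\le\delta$. They are bounded in $W^{1,2}$, with $\|\dot x_\delta\|_{L^2}\le C$, and by lower semicontinuity they converge uniformly to $\bar x$. Since $V_x(t,x_\delta(t))\to0$, the passage to the limit gives (i)–(iii).

For (iv) take $\Lambda_1=0$. Let $\operatorname{val}(\delta)$ be the minimum of $\mathcal J$ under the constraint $h\le\delta$, and let $x_\delta$ attain it. Lemma 11 applies for every $\delta\in(0,\delta_0]$.

Choose a Lipschitz arc $y$, vanishing at $0$ and $1$, with $-3\le\gamma_\delta\cdot y\le-2$ at contact times. For small $\tau>0$ we have $h\le\delta-\tau$ along $x_\delta+\tau y$. So, by (17),
$$\operatorname{val}(\delta-\tau)\le\operatorname{val}(\delta)+3\tau\int m_\delta+o(\tau).$$
The function $\operatorname{val}$ is nonincreasing, and it is right continuous by lower semicontinuity. It is therefore continuous, with bounded left Dini derivatives, and so is $C$-Lipschitz on $[0,\delta_0]$. This is (iv). $\square$

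*Proof of Theorem 4.* Enlarge the family so that it is closed under dilations. Its parameter space splits into finitely many cells, over each of which the union of the fibres is relatively closed [6, Chapter 6, §2]. Identify each cell with a Euclidean space, and apply [7, C.11] to this union. After squaring, we have a definable family of $C^2$ functions $h\ge0$ whose zero sets are the sets $X$.

Dilate a given shortest path so that it has length one, and parametrize it by arc length. It then solves (Q) with $L=|v|^2/2$. Its total curvature is at most $\frac\pi2$ times the variation of its velocity, and Theorem 3(i) applies. $\square$

## 7. PROOF OF THEOREM 5

Choose a smooth $e(t)\in U$ interior to $F(t,\bar x(t))$, and replace $x$ by $x-\int_0^te$. This preserves the hypotheses and the conclusions. So we may assume that $0$ is interior to $F(t,x)$ near the graph of $\bar x$.

Let $\varrho(t,x,\cdot)$ be the gauge of $F(t,x)$. By (G2), $\varrho^2$ is $C^2$ for $v\neq0$, with positive definite Hessian in $v$. Extend $\varrho^2$ to all $(t,x)$ by interpolating with $|v|^2$ outside a neighbourhood of the graph. Fix $\epsilon>0$ such that this leaves the $3\epsilon$-tube about $\bar x$ unchanged, and such that $\bar x$ is minimizing in that tube. Write $\bar e=(\bar x(0),\bar x(1))$.

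Call a feasible trajectory $x$ *slack* if it has endpoints $\bar e$, stays within $\epsilon$ of $\bar x$, and satisfies $\varrho(t,x,\dot x)<1$ on a set of positive measure. There are two cases.

*(a) A slack trajectory $x$ exists.* For small $\kappa>0$ solve
$$\dot\theta=\max\{\varrho(\theta,x(t),\dot x(t)),\,1-\kappa\},\qquad\theta(0)=\tau.$$
The identity function is a supersolution, and is strict on a set of positive measure. So $\theta(1)<1$ when $\tau=0$. Hence for small $\tau>0$ we have $\theta(1)<1-\tau$ and $|\theta(t)-t|\le\kappa+C\tau$. The arc $x\circ\theta^{-1}$ is a trajectory near $x$ which starts late and arrives early.

By Lemma 6(a), points of $X$ near a given point of $X$ are joined to it by short paths in $X$. These can be traversed in the spare time. So every point of $S$ near $\bar e$ is the pair of endpoints of a feasible trajectory in the $3\epsilon$-tube, and $\bar e$ is a local minimizer of $g$ on $S$. The theorem holds with $\lambda=1$, $p=0$ and $\mu=0$.

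*(b) There is no slack trajectory.* Then $\varrho(t,\bar x,\dot{\bar x})=1$ a.e. For small $\kappa>0$ define
$$L(\theta,x,v)=\tfrac12+\tfrac\kappa2\max\nolimits^*\big(\kappa^{-1}\varrho(\theta,x,v)^2,\ 2+|v|^2\big).$$
This function satisfies (H1) for some $\Lambda$. It equals $\frac12(1+\varrho^2)$ where $\varrho\ge\frac12$, and $L\ge\varrho$ everywhere. The solution of (16) associated with $\bar x$ is $\theta(t)=t$.

We need a semicontinuity property. Suppose that $x_i\to x$ uniformly, $\theta_i(0)=0$, $\theta_i(1)\le1$ and $\dot\theta_i\ge L(\theta_i,x_i,\dot x_i)$. By Helly's theorem and the lower semicontinuity of convex integrands, a subsequence of the $\theta_i$ converges pointwise to a supersolution of $\dot\theta=L(\theta,x,\dot x)$. The same holds with a fixed $V$ added, so by comparison $\Theta$ is lower semicontinuous on $\{\Theta\le1\}$, and this set is closed.

If $x=\bar x$, a supersolution which starts at $0$ and ends at or below $1$ must be the identity. In that case the increasing functions $\theta_i$ converge uniformly to the identity.

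It follows that, for large $\Lambda_1$, every arc with $\Theta(x)\le1$ has $x-\bar x$ and $\theta(t)-t$ uniformly small. Since $\dot\theta\ge\varrho+V$, the arc $x\circ\theta^{-1}$, continued by a constant, is then an $F$-trajectory within $\epsilon$ of $\bar x$. If $x\ne\bar x$, the gauge of its velocity is less than $1$ on a set of positive measure. Fix such a $\Lambda_1$.

For small $\delta>0$ consider the problem
$$\text{Minimize } g(e)+|e-\bar e|^2\ \text{ subject to }\ e=(x(0),x(1))\in S,\quad\Theta(x)\le1,\quad h(x(t))\le\delta\text{ for all }t.$$
It has a solution $x_\delta$, with endpoints $e_\delta$, which we choose to minimize $\Theta$ for these endpoints. Lemma 11 applies to $x_\delta$, because $S\subset X\times X$.

Let $\hat x$ be a uniform cluster point of the $x_\delta$, with endpoints $\hat e$. Then $\Theta(\hat x)\le1$, and $\hat x$ reparametrizes to a feasible trajectory for (P). Hence
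$$g(\hat e)+|\hat e-\bar e|^2\le g(\bar e)\le g(\hat e),$$
and so $\hat e=\bar e$. Since there is no slack trajectory, $\hat x=\bar x$. Thus $x_\delta\to\bar x$ and $\theta_\delta(t)\to t$ uniformly.

The passage to the limit in Section 6 now provides $p$, $\mu$ and $\gamma$ which satisfy (v), (18) and
$$(\dot p,q)=\sigma(t)\,(L_x,L_v)(t,\bar x,\dot{\bar x})\quad\text{a.e.},$$
where $\sigma$ is continuous and positive. Near $(\bar x(t),\dot{\bar x}(t))$ the graph of $F(t,\cdot)$ is $\{L\le1\}$. At that point $L=1$ and $L_v\cdot\dot{\bar x}=1$. This gives (ii), then (iv) by convexity, and also $\operatorname{ess\,inf}|q|>0$.

It remains to obtain (iii). The constraint $h\le\delta$ is inactive near $t=0$ and $t=1$. So we can move the endpoints of $x_\delta$ to any nearby $e$ by adding vector multiples of cut-off functions supported there. In this way $\Theta$ becomes a $C^1$ function of $e$. By (17) its gradient at $e_\delta$ is $(-q_\delta(0),q_\delta(1))$.

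The finite dimensional Fritz John rule gives $\lambda_\delta\in[0,1]$ such that
$$(1-\lambda_\delta)(q_\delta(0),-q_\delta(1))\in\lambda_\delta\big(\partial g(e_\delta)+2(e_\delta-\bar e)\big)+N_S(e_\delta).$$
Let $\lambda$ be a cluster point of the $\lambda_\delta$, and multiply $p$ and $\mu$ by $1-\lambda$. Conditions (ii), (iv) and (v) are preserved. Condition (iii) follows from (18), since $\partial g$ and $N_S$ have closed graphs. Condition (i) holds because either $\lambda>0$ or $q$ is unchanged. $\square$
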